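# Generic Separation of Contagion from Row and Column Shocks in Temporally Aggregated Additive Matrix Integer-Valued Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive matrix integer-valued autoregressive (Add-MINAR) model attributes dependence in a matrix of counts to row effects, column effects and cell-specific inertia. Reading these effects as contagion meets two objections. Counts are often totals over periods much longer than the time of transmission, and cells in the same row or column share unobserved shocks. We show that the additive structure can answer both objections through the long-run covariance matrix alone. Let the innovations be arbitrarily correlated within each row and each column, and uncorrelated otherwise. For an $m\times n$ matrix with $\max(m,n)\ge7$, the long-run covariance determines all three effects up to one time-scale factor, for almost every parameter value, if and only if $\min(m,n)\ge3$. Both networks are unknown and contain feedback. In a Poisson common-shock version of the model, the mean determines the remaining factor. Under the same conditions, a decorrelation estimator based on $T$ totals then has error $O_P(\log T/\sqrt T)$, uniformly over the unknown aggregation length. With two rows, no estimator is uniformly consistent at almost every parameter value. For innovations that are independent across cells, identification holds for every pair of primitive networks and almost all inertia coefficients and variances.

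## 1 Introduction

Integer-valued autoregressions describe counts in which present events generate future ones. The univariate model of Al-Osh and Alzaid (1987) was extended to vectors by Latour (1997). Many counts are indexed by two classifications, such as type of crime and police district. Following the matrix autoregression of Chen, Xiao and Yang (2021), Xu, Yang and Zhu (2025) introduced a bilinear model for such data. Cui, Hu and Guo (2026) adapted the additive specification of Zhang (2024) to obtain the Add-MINAR model. Its purpose is to tell contagion between types, spillover between districts and inertia apart.

Estimation theory for this model assumes that each generation is observed and that innovations are independent over time. If contagion acts within days and the data are monthly, most transmission takes place inside one observation. The fitted lag coefficients then tend to zero as the recording period grows, whatever the true effects are. What remains is contemporaneous correlation, which a shock to a whole district or a whole crime type also produces. This is a form of the reflection problem of Manski (1993): the cells that influence one another are exactly those that share hidden causes.

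One line of work recovers direction from departures from normality. Gong et al. (2017) treat aggregated autoregressions with independent non-Gaussian noise. Achab et al. (2018) observe that the long-run covariance of a Hawkes process leaves an orthogonal matrix undetermined. They add third cumulants and assume identifiability. Qiao et al. (2023) identify acyclic instantaneous Poisson effects without hidden causes. Jung and Lee (2026) allow a common signal and obtain local identification from higher cumulants. However, long aggregation makes the totals nearly Gaussian and removes the information on which these methods rely.

A second line of work uses restrictions on linear systems. Bramoullé, Djebbari and Fortin (2009) and De Giorgi, Pellizzari and Redaelli (2010) use covariates together with a known network or overlapping groups. Rose (2017) uses variance restrictions and a known network, while de Paula, Rasul and Souza (2025) recover an unknown network using covariates. Rigobon (2003) uses several variance regimes, and Peters and Bühlmann (2014) use acyclicity and equal variances. Structural matrix autoregressions with Kronecker-product impact matrices are studied by van der Sluis (2026). The half-trek criterion of Foygel, Draisma and Drton (2012) allows correlated errors, but it cannot certify identification when all variables lie on common feedback loops.

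This paper makes three contributions.

First, we prove that the additive structure generically separates contagion from arbitrary row and column shocks, and we find the number of rows this takes. Once there are seven columns, three rows suffice and two do not. The result is global. It uses no covariates, known network, acyclicity or non-Gaussianity.

Second, for innovations that are independent across cells, we remove genericity from the networks. Every pair of primitive coefficient matrices is identified, for almost all cell-specific parameters.

Third, we construct an estimator whose error bound does not deteriorate with aggregation. In the Poisson model we also show that the threshold of three rows applies to every statistical method, including methods that use higher moments.

The first proof compares tangent spaces at two parameter values with the same image. This idea comes from Connelly (2005) in rigidity theory and Chiantini and Ottaviani (2012) in tensor decomposition. The new step is to show that the rank-one matrices in the tangent space reveal the rows and columns.

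Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 discusses their consequences for crime data, and Section 6 concludes. Proofs are in the Appendix.

*Notation.* We write $\otimes$ and $\odot$ for the Kronecker and entrywise products, $\|\cdot\|$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius and $e_i$ for a coordinate vector. The rows of $A$ and $B$, written as column vectors, are $a_i$ and $b_j$. Matrices of order $mn$ are indexed by *cells* $(i,j)$. A *line* is a row or a column of cells, and two cells are *aligned* if some line contains both. A nonnegative matrix is *primitive* if one of its powers is entrywise positive. "Almost every" refers to Lebesgue measure.

## 2 The Temporally Aggregated Add-MINAR Model

### 2.1 Model Specification

Let $A$, $B$ and $C$ be nonnegative matrices of sizes $m\times m$, $n\times n$ and $m\times n$, where $A$ and $B$ have zero diagonals. Let $\{E_t\}$ be a stationary sequence of count matrices with mean $D$ and summable autocovariances. Given the past and the innovation sequence, the entries of $X_t-E_t$ are independent Poisson variables with mean matrix
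$$AX_{t-1}+X_{t-1}B^\top+C\odot X_{t-1}.$$
This is Model (III) of Cui, Hu and Guo (2026), with serial dependence allowed in the innovations. Put
$$\Phi=I_n\otimes A+B\otimes I_m+\operatorname{diag}(\operatorname{vec}C).$$
We assume $\rho(\Phi)<1$ and take the stationary solution, with $x_t=\operatorname{vec}X_t$ and $\mu=\mathbb Ex_t$. The observations are the totals
$$Y_\tau=\sum_{t=(\tau-1)h+1}^{\tau h}x_t,\qquad \tau=1,\dots,T,$$
where the aggregation length $h\ge1$ is unknown.

### 2.2 Long-Run Representation

Write $x_t-\mu=\Phi(x_{t-1}-\mu)+u_t$. The thinning error in $u_t$ is white noise with covariance $\operatorname{diag}(\Phi\mu)$, and it is uncorrelated with all innovations. Hence the long-run covariance $\Sigma=\sum_{t\in\mathbb Z}\operatorname{Cov}(x_t,x_0)$ satisfies
$$\Sigma=L^{-1}\Omega L^{-\top},\qquad L=I-\Phi,\qquad \Omega=\operatorname{diag}(\Phi\mu)+\Omega_E, \tag{2.1}$$
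where $\Omega_E$ is the long-run covariance of $\operatorname{vec}E_t$. We assume that $\Omega$ is positive definite.

The long-run covariance of $\{Y_\tau\}$ is exactly $h\Sigma$. In contrast, if autocovariances decay geometrically, then $\operatorname{Var}(Y_\tau)=h\Sigma+O(1)$ and $\operatorname{Cov}(Y_\tau,Y_{\tau-1})=O(1)$. Population lag-one regression coefficients are therefore $O(1/h)$.

Let $\mathcal N$ be the vector space of matrices $I_n\otimes A+B\otimes I_m$ with real zero-diagonal $A$ and $B$. Let
$$\mathcal L=\{\Gamma-N:\ \Gamma\text{ diagonal},\ N\in\mathcal N\},\qquad \dim\mathcal L=m(m-1)+n(n-1)+mn.$$
Then $L\in\mathcal L$, with diagonal entries $\gamma_{ij}=1-c_{ij}>0$.

### 2.3 Dependence Among the Innovations

Let $\mathcal D$ be the space of diagonal matrices. Let $\mathcal R$ be the space of symmetric matrices that vanish at all nonaligned pairs of cells.

- **Setting I (independent cells):** $\Omega\in\mathcal D$.
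- **Setting II (row and column shocks):** $\Omega\in\mathcal R$.

Setting II holds whenever $E_t$ is a sum of independent processes, each supported on one line. These processes may have any dependence over time and within their line, subject to summable autocovariances.

Each setting has a *Poisson version*, with innovations independent over time. In Setting I, each cell receives an independent Poisson innovation. In Setting II, each pair of distinct aligned cells also receives a common Poisson shock, independent of all the others. All rates are positive. In both versions,
$$\Omega_{vv}=\mu_v\quad\text{for every cell }v. \tag{2.2}$$
The off-diagonal entries of $\Omega$ are the pair rates, and $\operatorname{vec}D=L\mu$. So $(L,\Omega)$ is a smooth reparametrization of the coefficients and rates, and null sets correspond.

### 2.4 Parameter Identifiability

Replacing $(L,\Omega)$ by $(\kappa L,\kappa^2\Omega)$ does not change $\Sigma$. It replaces $\Phi$ by $(1-\kappa)I+\kappa\Phi$, which changes the speed of the dynamics.

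**Definition 2.1.** Let $\mathcal C$ be $\mathcal D$ or $\mathcal R$, and let $\Pi$ set to zero the entries that are unrestricted in $\mathcal C$. A pair $(L,\Omega)\in\mathcal L\times\mathcal C$ is *identified in* $\mathcal C$ if every invertible $L'\in\mathcal L$ with $\Pi(L'\Sigma L'^\top)=0$ is a scalar multiple of $L$. It is *regular* if the linear map
$$\Delta\mapsto\Pi(\Delta\Sigma L^\top+L\Sigma\Delta^\top),\qquad\Delta\in\mathcal L,$$
has kernel $\operatorname{span}(L)$.

No sign, sparsity, stability or genericity condition is placed on $L'$. Identification determines the long-run direct effects $a_{ik}/(1-c_{ij})$ and $b_{js}/(1-c_{ij})$. Under (2.2), the pair $(h\mu,h\Sigma)$ also determines the scale, and hence $A$, $B$ and $C$.

## 3 Parameter Estimation

For a truncation lag $1\le\ell\le T$, put
$$\widehat\Sigma=\frac1T\sum_{|\tau-\sigma|\le\ell}(Y_\tau-\bar Y)(Y_\sigma-\bar Y)^\top .$$
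Let $L_*=mn\,L/\operatorname{tr}L$. Let $\mathcal K$ be a compact set of invertible matrices in $\mathcal L$ with trace $mn$, and assume that $L_*\in\mathcal K$. The *decorrelation estimator* is
$$\widehat L\in\arg\min_{L'\in\mathcal K}\big\|\Pi(L'\widehat\Sigma L'^\top)\big\|. \tag{3.1}$$
In Setting II it makes the residuals of nonaligned cells as nearly uncorrelated as possible. In the Poisson versions we also put
$$\widehat\kappa=\left\{\frac{\mathbf 1^\top\bar Y}{\operatorname{tr}(\widehat L\widehat\Sigma\widehat L^\top)}\right\}^{1/2},\qquad\widehat\Phi=I-\widehat\kappa\widehat L,$$
with $\widehat\kappa=1$ if the denominator is not positive. The estimates of $A$, $B$ and $C$ are entries of $\widehat\Phi$. None of these formulas uses $h$.

## 4 Theory

The main result concerns contagion in the presence of row and column shocks.

**Theorem 4.1.** *Consider pairs $(L,\Omega)\in\mathcal L\times\mathcal R$ with $L$ invertible and $\Omega$ positive definite.*

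*(a) If $\min(m,n)\ge3$ and $\max(m,n)\ge7$, then almost every pair is identified in $\mathcal R$ and regular.*

*(b) If $\min(m,n)\le2$ and $mn\ge2$, or if $m=n=3$, then almost every pair is not identified in $\mathcal R$, even locally.*

The exceptional set in (a) lies in a proper algebraic subset. It may contain sparse networks. In Setting I we can cover individual networks, including sparse and symmetric ones.

**Theorem 4.2.** *Let $A$ and $B$ be any primitive matrices with zero diagonals. For almost every $C$ with $L$ invertible and almost every positive diagonal $\Omega$, the pair $(L,\Omega)$ is identified in $\mathcal D$.*

Both theorems concern equation (2.1) only. They therefore apply equally to real-valued additive autoregressions of any order, with coefficients summed over lags. They also apply to the simultaneous Gaussian model $X=AX+XB^\top+C\odot X+E$.

**Example 4.1.** A null set must be excluded in both theorems. Let $A$ and $B$ be nonsymmetric circulant matrices with positive off-diagonal entries. Let $C$ be constant and $\Omega$ scalar. Then $L^\top L=LL^\top$, so reversing every link leaves $\Sigma$ unchanged.

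For estimation we use the following condition.

**(M)** For some $\varrho<1$, $\|\operatorname{Cov}(x_t,x_0)\|=O(\varrho^{|t|})$. The fourth-order joint cumulants of $(x_0,x_{t_1},x_{t_2},x_{t_3})$ are absolutely summable over $(t_1,t_2,t_3)$.

**Theorem 4.3.** *Fix a model that satisfies (M) and is identified in $\mathcal C$. Let $h$ and $\ell$ depend on $T$ in any way such that*
$$\delta_T=\sqrt{\ell/T}+\varrho^{\ell h}\to0.$$
*Then $\widehat L\to L_*$ in probability. If the model is also regular, then $\|\widehat L-L_*\|=O_P(\delta_T)$. Both Poisson versions satisfy (M), and for them the same conclusions hold for $\widehat\Phi-\Phi$.*

For a regular model, the choice $\ell=\lceil\log^2T\rceil$ gives error $O_P(\log T/\sqrt T)$ uniformly over $h\ge1$. If $h/\log T\to\infty$, the choice $\ell=1$ gives $O_P(T^{-1/2})$.

The next result shows that only the mean and the long-run covariance survive unlimited aggregation.

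**Proposition 4.1.** *Consider two models with Poisson innovations as in Section 2.3. Their nonnegative stable coefficient matrices need not be additive. If they have the same $\mu$ and $\Sigma$, then for each $T$ the total variation distance between their laws of $(Y_1,\dots,Y_T)$ tends to zero as $h\to\infty$.*

For example, take an unstructured model with positive $\Phi$ and independent Poisson innovations. Replace $L$ by $\Omega^{1/2}O\Omega^{-1/2}L$, where $O$ is orthogonal and close to $I$, and adjust $D$ to preserve $\mu$. The result is another such model with the same $\Sigma$. Thus an unrestricted $\Phi$ cannot be estimated uniformly over $h$.

**Corollary 4.1.** *Consider the Poisson version of Setting II with $\max(m,n)\ge7$, on a compact parameter set with nonempty interior. An estimator satisfying*
$$\sup_{h\ge1}\mathbb P\big(\|\widehat\Phi-\Phi\|>\epsilon\big)\to0\quad\text{as }T\to\infty,\ \text{for every }\epsilon>0,$$
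*at almost every parameter value exists if and only if $\min(m,n)\ge3$.*

## 5 Implications for Crime Data Analysis

Cui, Hu and Guo (2026) analyze monthly counts of three crime types in three Chicago districts. Their fitted networks have positive off-diagonal entries and are therefore primitive. If innovations are independent across cells, Theorem 4.2 shows that a design of this size is generically sufficient, however many generations occur in a month.

If district and crime-type shocks are present, a $3\times3$ long-run covariance is not enough, by Theorem 4.1(b). The same three crime types in seven districts generically suffice. With two crime types, adding districts does not help. These statements concern the design, and they treat the chosen cells as a closed system. We report no numerical experiments.

## 6 Conclusion

The additive structure does more than reduce the number of parameters. With at least three rows and seven columns, it generically determines the direction and relative strength of contagion when timing is lost and every interacting pair of cells has a hidden common cause.

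Several questions remain. Theorem 4.1 leaves open the nine shapes $3\le m\le n\le6$ other than $3\times3$. It does not cover prescribed sparse networks or shocks shared by nonaligned cells. The estimation results keep $m$ and $n$ fixed, and (3.1) requires a global minimum of a nonconvex quartic.

## Appendix

### A.1 Proof of Theorem 4.1

For part (a), assume by symmetry that $3\le m\le n$ and $n\ge7$. Through Step 4 we complexify all spaces. Transposes are taken without conjugation. For a line $\lambda$, let $\mathcal E_\lambda$ be the space of vectors supported on it. Note that $xx^\top\in\mathcal R$ for every $x\in\mathcal E_\lambda$.

**Step 1. The tangent space.** Write $L=\Gamma-\varepsilon N$, with $\Gamma$ and $L$ invertible and $N\in\mathcal N$. Define
$$\mathcal T=\mathcal R+\{\Delta L^{-1}\Omega+\Omega L^{-\top}\Delta^\top:\ \Delta=N'+ZN,\ N'\in\mathcal N,\ Z\in\mathcal D\}. \tag{A.1}$$
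The pair $(N',Z)=(-N,I)$ gives $\Delta=0$. Hence
$$\dim\mathcal T\le d_*:=\dim\mathcal R+\dim\mathcal L-1.$$

The differential of the map $(L,\Omega)\mapsto\Sigma$ satisfies
$$L\,\dot\Sigma\,L^\top=\dot\Omega-\dot LL^{-1}\Omega-\Omega L^{-\top}\dot L^\top .$$
A diagonal $\dot L$ can be written as $Z\Gamma=ZL+\varepsilon ZN$, and $Z\Omega+\Omega Z\in\mathcal R$. Thus, for $\varepsilon\ne0$, the image of the differential is $L^{-1}\mathcal TL^{-\top}$. Formula (A.1) also makes sense at $\varepsilon=0$, where it can be analyzed explicitly.

**Step 2. A special point.** Read row indices modulo $m$ and column indices modulo $n$. Call two distinct indices *far* if they are not cyclic neighbours. Take $\Gamma=I$ and $\varepsilon=0$. Let $N$ have $a_{i,i+1}=b_{j,j+1}=1$ and no other nonzero coefficients. Let the only nonzero entries of $\Omega$, up to symmetry, be
$$H_{ij}=\Omega_{(i,j),(i,j+1)},\qquad V_{ij}=\Omega_{(i,j),(i+1,j)} .$$
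This point need not be a valid statistical model. Write $V^j$ for the $m\times m$ block of $\Omega$ in column $j$, and $H^i$ for the $n\times n$ block in row $i$. Let $\mathcal T_0$ be the space (A.1) at this point.

**Lemma A.1.** *For almost all positive $H$ and $V$:*

*(i) $\dim\mathcal T_0=d_*$.*

*(ii) If $\dim W=n$ and $xx^\top\in\mathcal T_0$ for all $x\in W$, then $W=\mathcal E_\lambda$ for a line $\lambda$.*

*(iii) Let $x$ be the indicator of a line with $n$ cells, and let $\phi$ vanish on that line. If $x\phi^\top+\phi x^\top\in\mathcal T_0$, then $\phi=0$.*

*Proof.* We may assume that any three of the $V^j$ are linearly independent, and likewise for the $H^i$. Let $F=\Delta\Omega+\Omega\Delta^\top$, where $N'$ has coefficients $a'_{ik}$ and $b'_{js}$, and $Z$ has diagonal entries $z_{ij}$. If $j$ and $s$ are far, then
$$\big(F_{(i,j),(k,s)}\big)_{i\ne k}=b'_{js}V^s+b'_{sj}V^j. \tag{A.2}$$
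So, for any member of $\mathcal T_0$, the off-diagonal part of the block between far columns $j,s$ lies in $\operatorname{span}(V^j,V^s)$. In particular, that block is symmetric. The same holds for far rows, with $H$ in place of $V$.

(i) Suppose that $F\in\mathcal R$. This linear system has real coefficients, so it suffices to consider real solutions. By (A.2) and its row analogue, all coefficients of $N'$ between far indices vanish. Put
$$a_i^+=a'_{i,i+1},\quad a_i^-=a'_{i+1,i},\quad b_j^+=b'_{j,j+1},\quad b_j^-=b'_{j+1,j}.$$
The entries of $F$ at the two diagonals of the square $\{i,i+1\}\times\{j,j+1\}$ give
$$\begin{aligned}(a_i^++z_{ij})H_{i+1,j}+(b_j^++z_{ij})V_{i,j+1}+a_i^-H_{ij}+b_j^-V_{ij}&=0,\\ (a_i^++z_{i,j+1})H_{i+1,j}+(b_j^++z_{i+1,j})V_{i,j+1}+a_i^-H_{ij}+b_j^-V_{ij}&=0.\end{aligned}$$
Subtracting shows that $z_{ij}$ is an average of $z_{i,j+1}$ and $z_{i+1,j}$ with positive weights. A maximum of $z$ therefore propagates to all cells, and $z$ is constant. After subtracting a multiple of $(-N,I)$, we may take $z=0$. The remaining system is
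$$a_i^+H_{i+1,j}+a_i^-H_{ij}+b_j^+V_{i,j+1}+b_j^-V_{ij}=0\quad\text{for all }i,j. \tag{A.3}$$

It suffices to find one real choice of $H,V$ for which (A.3) has full column rank. For $1\le j\le n$, take $H_{ij}=1$ if $i\equiv j\pmod m$ and $H_{ij}=0$ otherwise. Take $V$ generic. With the indices of $a^\pm$ and $e$ read modulo $m$, column $j$ of (A.3) gives
$$a^+_{j-1}e_{j-1}+a^-_je_j\in P_j:=\operatorname{span}(V_{\cdot j},V_{\cdot,j+1}).$$
If $m\ge4$, the plane $P_j$ meets $\operatorname{span}(e_{j-1},e_j)$ only at zero. If $m=3$ and $j\in\{1,2,3\}$, the same vector lies in $P_j$, in $P_{j+3}$ and in that coordinate plane. These three planes meet only at zero. Hence $a^\pm=0$, and then $b^\pm=0$. This proves (i).

(ii) Regard vectors as $m\times n$ arrays, and write $x^j$ for column $j$ of $x$. By (A.2), $x^j(x^s)^\top$ is symmetric when $j,s$ are far and $x\in W$. So far columns of $x$ are linearly dependent, and so are far rows.

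We use a fact about cycles of length at least four. A set of vertices is either connected by the far relation, or splits into two far-connected parts of size at most two. Indeed, if it is disconnected, it splits into two nonempty parts with every cross pair adjacent. Each part then has at most two vertices, and two vertices with a common neighbour are far.

Let $J$ be the set of columns that do not vanish identically on $W$. For generic $x\in W$ these columns are all nonzero. Hence $x$ has rank at most one on each far-connected part of $J$, and by continuity this holds for every $x\in W$. The same applies to rows. Recall that a linear space of matrices of rank at most one has a common left factor or a common right factor. For matrices of size $r\times s$, its dimension is at most $\max(r,s)$.

Suppose that some member of $W$ has rank greater than one. Then $J$ splits into two parts, and $|J|\le3$ because $n>4$. Each part contributes at most $m$ to $\dim W$. Thus $7\le n\le2m$, and $m\ge4$. The nonvanishing rows must then also split into two parts of size at most two. Each contributes at most $3$ to $\dim W$, contradicting $n\ge7$.

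Therefore $W=\{\xi y^\top:y\in\mathbb C^n\}$ for some $\xi\ne0$, or $m=n$ and the transposed statement holds. In the first case, the off-diagonal part of $\xi\xi^\top$ lies in $\operatorname{span}(V^j,V^s)$ for every far pair. Two choices of $j$ show that it is a multiple of $V^s$. This holds for every $s$, so it is zero. Hence $\xi$ has one nonzero entry, and $W$ is the space of a row. The second case gives a column.

(iii) By symmetry, let the line be row $i$. For far columns $j,s$, the block in (A.2) is $e_i(\phi^s)^\top+\phi^je_i^\top$. Its symmetry gives $\phi^j=\phi^s$. Two choices of $j$ then show that $e_i(\phi^s)^\top+\phi^se_i^\top$ is a multiple of $V^s$. Since $m\ge3$, the matrix $V^s$ has a nonzero entry outside row $i$ and column $i$. So the multiple is zero, and $\phi^s=0$. ∎

**Step 3. From the special point to generic points.** Consider the following property.

**(P)** $\dim\mathcal T=d_*$, and every $n$-dimensional space $W$ with $xx^\top\in\mathcal T$ for all $x\in W$ equals some $\mathcal E_\lambda$.

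We claim that (P) holds in a Euclidean neighbourhood of the special point. By Lemma A.1(i), the dimension is maximal there. Thus, nearby, $\mathcal T$ has dimension $d_*$ and varies continuously.

If the claim fails, there are spaces $\mathcal T_\nu\to\mathcal T_0$ and corresponding spaces $W_\nu$ that violate (P). By compactness of the Grassmannian and Lemma A.1(ii), we may assume that $W_\nu\to\mathcal E_\lambda$. Since $W_\nu\ne\mathcal E_\lambda$, we can choose $x_\nu\in W_\nu\setminus\mathcal E_\lambda$ converging to the indicator $x$ of $\lambda$. Write
$$x_\nu=y_\nu+t_\nu\phi_\nu,$$
where $y_\nu\in\mathcal E_\lambda$, $0<t_\nu\to0$, and $\phi_\nu$ is a unit vector vanishing on $\lambda$. Because $y_\nu y_\nu^\top\in\mathcal R$,
$$t_\nu^{-1}(x_\nu x_\nu^\top-y_\nu y_\nu^\top)\in\mathcal T_\nu .$$
Along a subsequence this converges to $x\phi^\top+\phi x^\top\in\mathcal T_0$, with $\|\phi\|=1$. This contradicts Lemma A.1(iii) and proves the claim.

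Restricting to $\varepsilon\ne0$, we see that (P) holds on a nonempty Euclidean open set of complex pairs $(L,\Omega)$. The set where (P) holds is constructible, by Chevalley's theorem that projections of constructible sets are constructible. A constructible subset of a complex vector space with nonempty interior contains the complement of a proper algebraic subset. So (P) holds outside such a subset, whose real points form a null set.

**Step 4. Comparing two representations.** Let $\mathcal X$ be the Zariski closure of the image of $(L,\Omega)\mapsto\Sigma$. It is irreducible. By generic smoothness, outside another proper algebraic set of pairs, $\Sigma$ is a smooth point of $\mathcal X$ and the differential maps onto its tangent space. That tangent space is then $L^{-1}\mathcal TL^{-\top}$. Fix a real pair outside both exceptional sets, with all off-diagonal entries of $A$ and $B$ nonzero.

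Suppose that $\Sigma=L'^{-1}\Omega'L'^{-\top}$, with $L'\in\mathcal L$ and $\Omega'\in\mathcal R$. The linear space $L'^{-1}\mathcal RL'^{-\top}$ lies in $\mathcal X$ and contains $\Sigma$. It therefore lies in the tangent space at $\Sigma$. With $G=LL'^{-1}$, this says
$$G\mathcal RG^\top\subseteq\mathcal T .$$
By (P), $G$ maps the space of row $i$ onto the space of a line $\lambda_i$ with $n$ cells. Since $G$ is invertible, these $m$ lines partition the cells. From $L=GL'$, the rows of $L$ indexed by $\lambda_i$ have the same span as the rows of $L'$ indexed by $\{i\}\times\{1,\dots,n\}$.

**Step 5. Recovering the coefficients.** Viewed as $m\times n$ arrays, the latter rows span
$$\{e_iy^\top M_i'-a_i'y^\top:\ y\in\mathbb R^n\},\qquad M_i'=\operatorname{diag}(\gamma'_{i1},\dots,\gamma'_{in})-B'. \tag{A.4}$$
Every column of these arrays lies in $\operatorname{span}(e_i,a_i')$.

If $\lambda_i$ were column $j$, the columns of the corresponding arrays for $L$ would span $\mathbb R^m$, since $b_j\ne0$. This is impossible for $m\ge3$. So $\lambda_i$ is a row $k$, and the columns of its arrays span $\operatorname{span}(e_k,a_k)$. Hence $\operatorname{span}(e_k,a_k)=\operatorname{span}(e_i,a_i')$. As $a_k$ has at least two nonzero entries, this forces $k=i$ and $a_i'=\kappa_ia_i$ with $\kappa_i\ne0$.

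Comparing (A.4) with its unprimed version now gives $M_i'=\kappa_iM_i$. In particular, $B'=\kappa_iB$ for every $i$. So all $\kappa_i$ are equal, and $L'$ is a multiple of $L$. Regularity is the statement $\dim\mathcal T=d_*$, because $\Sigma L^\top=L^{-1}\Omega$. This proves (a).

**Part (b).** The number of unordered nonaligned pairs is $m(m-1)n(n-1)/2$. The dimension of $\mathcal L\times\mathcal R$ thus exceeds that of the symmetric matrices by
$$\dim\mathcal L-\tfrac12m(m-1)n(n-1). \tag{A.5}$$
This equals $n^2$ for $m=1$, $2n+2$ for $m=2$, and $3$ for $m=n=3$. The differential has locally constant rank at almost every point. By the constant rank theorem, the local fibres there have dimension at least two. Rescaling accounts for only one dimension. ∎

### A.2 Proof of Theorem 4.2

In either network, call $i$ a *child* of $k$, and $k$ a *parent* of $i$, if the coefficient in position $(i,k)$ is positive. Call an index a *leaf* if it has exactly one child and that child is its only parent.

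A primitive network with zero diagonal has a simple directed cycle of odd length at least three. Its vertices are not leaves, so there are at least three non-leaves and $m,n\ge3$. Some index has at least two children, since otherwise the network would be a single cycle. Every index lies on closed walks of all sufficiently large lengths.

Write $\Omega^{-1}=\operatorname{diag}(w_{ij})$ and $K=\Sigma^{-1}=L^\top\Omega^{-1}L$. Primes refer to another representation of $K$. For $i\ne k$ and $j\ne s$,
$$K_{(k,s),(i,j)}=w_{is}a_{ik}b_{sj}+w_{kj}a_{ki}b_{js}. \tag{A.6}$$
For fixed $(k,s)$, the right side is the array
$$u_{ks}b_s^\top+a_kv_{ks}^\top,\qquad u_{ks}=(w_{is}a_{ik})_i,\quad v_{ks}=(w_{kj}b_{js})_j.$$
Let bars denote classes modulo $\operatorname{span}(a_k')$ and $\operatorname{span}(b_s')$. The primed version of (A.6) gives
$$\bar u_{ks}\otimes\bar b_s+\bar a_k\otimes\bar v_{ks}=0. \tag{A.7}$$

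**Step 1. The rows of $A$ and $B$ are determined up to scale.** Call $k$ *wrong* if $\bar a_k\ne0$, and call $s$ wrong if $\bar b_s\ne0$. We show that no index is wrong, outside a proper algebraic set of $w$ that depends only on $A$ and $B$.

If $k$ is wrong and $s$ is not, then (A.7) gives $v_{ks}\in\operatorname{span}(b_s)$. For a non-leaf $s$ this is a nontrivial linear condition on $w$, which we exclude. We exclude the symmetric conditions too. Thus, if one index is wrong, all non-leaves of both networks are wrong. Assume this.

For non-leaves $k$ and $s$, (A.7) gives $u_{ks}\in\operatorname{span}(a_k,a_k')$. As $s$ runs over three non-leaves, the $u_{ks}$ are three generic vectors supported on the children of $k$. So $k$ has at most two children. If it has two, then $\operatorname{span}(a_k,a'_k)$ is their coordinate plane, and every parent of $k$ is a child of $k$. The same holds for $B$.

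For non-leaves, choose vectors $x_k\perp a_k'$ and $y_s\perp b_s'$ with $x_k^\top a_k=y_s^\top b_s=1$. Put $\alpha_k=(x_{k,i}a_{ik})_i$ and $\beta_s=(y_{s,j}b_{js})_j$. Then (A.7) gives
$$\alpha_k^\top w_{\cdot s}+\beta_s^\top w_{k\cdot}=0. \tag{A.8}$$
Each $\alpha_k$ lies on an affine line $\alpha_k^0+\mathbb R\alpha_k^1$ that depends only on $A$:

- If $k$ has a single child $i$, take $\alpha_k^0=0$ and $\alpha_k^1=e_i$.
- If $k$ has two children, the line is $\sum_i\alpha_ia_{ki}/a_{ik}=1$ in their coordinate plane. Here $\alpha_k^0$ and $\alpha_k^1$ are linearly independent.

These vectors vanish at coordinate $k$. Define $\beta_s^0$ and $\beta_s^1$ in the same way.

*Choice of two columns.* Choose $s$ with two children. On a simple cycle of length at least three, choose $s'$ and its child $t$, both different from $s$. Then $\beta^1_{s'}$ is not proportional to $e_s$. Otherwise $s'$ would have the two children $t$ and $s$, with $b_{s's}=0$. But $s'$ would then be a parent of $s$, hence a child of $s$, which means $b_{s's}>0$.

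*Choice of three rows.* The vectors $\alpha_k^1$ of the non-leaves are not all proportional. Otherwise an index in their common support would be a child of every non-leaf. It would then be a non-leaf and its own child. So we can choose three non-leaves, labelled $1,2,3$, such that $\alpha_1^1$ is proportional to neither $\alpha_2^1$ nor $\alpha_3^1$.

For $k=1,2,3$, define the linear forms
$$f_k=(\alpha_k^1)^\top w_{\cdot s},\qquad g_k=(\beta_s^1)^\top w_{k\cdot},\qquad t_k=(\alpha_k^0)^\top w_{\cdot s}+(\beta_s^0)^\top w_{k\cdot}.$$
Define $\tilde f_k,\tilde g_k,\tilde t_k$ with $s'$ in place of $s$. By (A.8), there are scalars $\xi_k,\upsilon,\tilde\upsilon$ such that
$$\xi_kf_k+\upsilon g_k+t_k=0,\qquad\xi_k\tilde f_k+\tilde\upsilon\tilde g_k+\tilde t_k=0.$$
Eliminating them gives
$$\det\big(\tilde f_kg_k,\ \ f_k\tilde g_k,\ \ \tilde f_kt_k-f_k\tilde t_k\big)_{k=1,2,3}=0. \tag{A.9}$$

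This polynomial in $w$ is not identically zero. To see this, restrict it to the hyperplane $\tilde f_1=0$, divide the first row by $f_1$, and then set $w_{\cdot s}=0$. The result is a nonzero constant times
$$\tilde g_1\tilde f_2\tilde f_3\,(w_{2j_1}w_{3j_2}-w_{2j_2}w_{3j_1}),$$
where $j_1,j_2$ are the children of $s$. No factor vanishes identically on this subspace:

- The form $\tilde g_1$ involves an entry of row $1$ outside column $s$, and $\tilde f_1$ does not involve row $1$.
- The forms $\tilde f_2$ and $\tilde f_3$ are not proportional to $\tilde f_1$.
- The last factor is an irreducible quadratic that does not involve column $s$.

Excluding (A.9) gives the required contradiction. Hence $a_i'=p_ia_i$ and $b_j'=q_jb_j$, with all $p_i$ and $q_j$ nonzero.

**Step 2. The variances.** Put $\epsilon_{ij}=p_iq_jw'_{ij}-w_{ij}$. By (A.6),
$$\epsilon_{is}a_{ik}b_{sj}+\epsilon_{kj}a_{ki}b_{js}=0.$$
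If $\epsilon_{is}\ne0$ and $a_{ik}b_{sj}>0$, then $\epsilon_{kj}$ is nonzero and has the opposite sign. Following closed walks of the same odd length through $i$ and through $s$ gives a contradiction. So $p_iq_jw'_{ij}=w_{ij}$.

**Step 3. The scales.** Put $\eta_{ij}=w_{ij}\gamma_{ij}$ and $r_{ij}=p_i/q_j$. For $i\ne k$,
$$K_{(i,j),(k,j)}=-\eta_{ij}a_{ik}-\eta_{kj}a_{ki}+\sum_lw_{lj}a_{li}a_{lk}.$$
Hence $\varphi_{ij}=p_i\eta'_{ij}-\eta_{ij}$ satisfies
$$\varphi_{ij}a_{ik}+\varphi_{kj}a_{ki}=\sum_lw_{lj}(r_{lj}-1)a_{li}a_{lk}.$$
The homogeneous system has only the zero solution, again by an odd closed walk. So, for fixed $w$, the array $\varphi$ is a fixed linear function of $(r_{ij}-1)$. Likewise, $\psi_{ij}=q_j\eta'_{ij}-\eta_{ij}$ is a fixed linear function of $(r_{ij}^{-1}-1)$. Eliminating $\eta'$ gives
$$(1-r_{ij})\eta_{ij}=r_{ij}\psi_{ij}-\varphi_{ij}. \tag{A.10}$$

Suppose that $p_1,\dots,p_m,q_1,\dots,q_n$ take $c\ge2$ distinct values. Their level sets partition the vertices of the complete bipartite graph on rows and columns. That graph is $3$-edge-connected, so at least $3c/2$ cells have $r_{ij}\ne1$. On these cells, (A.10) expresses $\eta$ as a smooth function of $c-1$ ratios. Thus $\eta$ lies in a null set.

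There are finitely many partitions. For almost every $C$, therefore, all $p_i$ and $q_j$ equal one number $\kappa$. Then $\varphi=0$, so $\kappa\eta'=\eta$ and $\kappa^2w'=w$. This gives $\gamma'=\kappa\gamma$ and $L'=\kappa L$. The exceptional set is semialgebraic, hence measurable, and Fubini's theorem completes the proof. ∎

### A.3 Proof of Theorem 4.3

Below, $c$ denotes constants that do not depend on $h$, $\ell$ or $T$. Put $Z_\tau=(Y_\tau-h\mu)/\sqrt h$ and $R_k=\operatorname{Cov}(Z_k,Z_0)$. Expanding the block sums and using (M) gives
$$\sum_kR_k=\Sigma,\qquad\sum_k\|R_k\|\le c,\qquad\sum_{|k|>\ell}\|R_k\|\le c\varrho^{\ell h}.$$
The absolute sum of the fourth cumulants of $\{Z_\tau\}$ over three time indices is at most $c/h$.

The matrix $T^{-1}\sum_{|\tau-\sigma|\le\ell}Z_\tau Z_\sigma^\top$ therefore has bias at most $c(\ell/T+\varrho^{\ell h})$. In the variance of each entry, the two products of covariances contribute at most $c\ell/T$. The fourth cumulants contribute at most $c/T$.

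Any sum $\sum_\tau\omega_\tau Z_\tau$ has $L^2$ norm at most $c\sqrt T\max_\tau|\omega_\tau|$. By the Cauchy–Schwarz inequality, centring at the sample mean thus changes the matrix by at most $c\ell/T$ in expected norm. Hence
$$\mathbb E\|\widehat\Sigma/h-\Sigma\|\le c\,\delta_T.$$

Let $Q(L')=\|\Pi(L'\Sigma L'^\top)\|$. Dividing $\widehat\Sigma$ by $h$ does not change the minimizer in (3.1), so
$$Q(\widehat L)\le c\|\widehat\Sigma/h-\Sigma\|.$$
By identification, $L_*$ is the only zero of $Q$ on the compact set $\mathcal K$. This proves consistency.

Under regularity, the derivative at $L_*$ of $L'\mapsto\Pi(L'\Sigma L'^\top)$ is injective on matrices of trace zero. So $\|L'-L_*\|\le cQ(L')$ near $L_*$, and by compactness throughout $\mathcal K$. This proves the rate. Under (2.2), $\operatorname{tr}(L\Sigma L^\top)=\mathbf 1^\top\mu$. Since $\bar Y/h-\mu=O_P(T^{-1/2})$, the conclusions for $\widehat\Phi$ follow.

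It remains to check (M) in the Poisson versions. The autocovariance at lag $t\ge0$ is $\Phi^t\operatorname{Var}(x_0)$, which decays geometrically. Write $x_t=\sum_{r\le t}\zeta_r(t-r)$, where $\zeta_r(k)$ counts the $k$th generation descended from $E_r$. The sequences $\zeta_r(\cdot)$ are nonnegative, independent and identically distributed. Their total size $S$ has all moments, because it is the total progeny of a subcritical Poisson branching process with Poisson numbers of ancestors. Cumulants add over $r$. Expanding each cumulant into products of moments bounds the absolute sum in (M) by $c\,\mathbb ES^4$. ∎

### A.4 Proof of Proposition 4.1

We have
$$L\sum_{t=1}^h(x_t-\mu)=\sum_{t=1}^hu_t+\Phi(x_0-x_h),$$
and $\{u_t\}$ is a stationary ergodic martingale difference sequence. By the martingale invariance principle, the vectors $(Y_\tau-h\mu)/\sqrt h$, $\tau\le T$, converge in both models to independent $N(0,\Sigma)$ vectors.

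In each model, single-cell innovations with no offspring arrive at a positive rate in every cell. Choose $\theta>0$ below all these rates. By Poisson thinning, the two data vectors can be written as $P+S$ and $P+S'$. Here $P$ has independent Poisson$(\theta h)$ entries and is independent of $S$ and $S'$.

The vectors $S$ and $S'$ have the same mean. Dividing characteristic functions shows that, after centring and division by $\sqrt h$, they have the same weak limit. They can therefore be coupled so that $\|S-S'\|_1/\sqrt h\to0$ in probability.

A Poisson$(\theta h)$ law and its shift by an integer $k$ are at total variation distance at most $c|k|/\sqrt h$. The distance between the two data laws is thus at most
$$\mathbb E\min\{1,\ c\|S-S'\|_1/\sqrt h\}\to0.\qquad∎$$

### A.5 Proof of Corollary 4.1

If $\min(m,n)\ge3$, apply Theorems 4.1(a) and 4.3 with $\ell=\lceil\log^2T\rceil$. Convergence along every sequence $h=h_T$ gives the stated uniformity.

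Suppose that $m\le2$ and $n\ge7$. Observing $\mu$ adds only $mn$ coordinates to $\Sigma$. The excess (A.5) remains positive after subtracting $mn$: it becomes $n^2-n$ for $m=1$ and $2$ for $m=2$. So, on some open subset of the parameter set, the map to $(\mu,\Sigma)$ has constant rank and fibres of positive dimension.

By Fubini's theorem, every set of full measure contains two distinct points of one fibre. They have different $\Phi$, because $(\Phi,\mu,\Sigma)$ determines all the rates. By Proposition 4.1, we can choose $h_T$ so that the total variation distance between their data laws tends to zero. No estimator is consistent at both points along this sequence. ∎
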